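\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\Law}{\mathcal L}
\newcommand{\vx}{\bm x}
\newcommand{\vxi}{\bm\xi}
\newcommand{\one}{\bm 1}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Noisy Neighbors, All at Once: When are High-Dimensional\\ Distances Gaussian Around the Ground Truth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vandaele, Kang, De Bie and Saeys gave a normal approximation for the probability that additive noise in $\R^d$ preserves which of two points is closer to a third. They assume that the coordinates of the noise-free points differ by at most $\Delta=o(d^{1/16})$. We show that the right condition is $\Delta=o(d^{1/2})$, and we pass from one comparison to the joint law of any collection of distances. Suppose that distances are computed along the edges of a graph, and let $N$ be the sum of its squared degrees. If the noise has a finite eighth moment and its law dominates a multiple of a uniform law, the squared distances are jointly Gaussian up to an error $O((1+\Delta)\sqrt{N/d})$ in Hellinger distance, and hence in total variation. For skewed noise we prove a lower bound of the same order, which covers one query point, many query points, and the full distance matrix. We also give an explicit model, only partly Gaussian, that is accurate with no condition at all on the noise-free points.
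\end{abstract}

\section{Introduction}

\paragraph{Motivation}
Many learning methods see their input only through pairwise distances. In high dimensions, small errors in the individual features add up, and the observed neighbors of a point may differ from its neighbors in the noise-free \emph{ground truth}. Vandaele, Kang, De Bie and Saeys \cite{VKDS} quantified this for one query point and two candidate neighbors. Their main result \cite[Theorem 2.1]{VKDS} says that a given candidate appears closer with probability $\Phi(\zeta)+o(1)$, for an explicit signal-to-noise ratio $\zeta$. The noise must be symmetric and continuous with a finite fourth moment. The largest coordinate difference $\Delta$ in the ground truth must be $o(d^{1/16})$, which they relax to $o(d^{1/4})$ for bounded noise.

This leaves two questions. How large may $\Delta$ really be? And does the approximation survive when an algorithm makes many dependent comparisons? The answers are linked. About $N$ comparisons can be treated as jointly Gaussian when $N(1+\Delta^2)=o(d)$, and in general this cannot be improved.

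\paragraph{Related Work}
The study of high-dimensional neighbors through distance concentration goes back to \cite{BGRS}. For signal-plus-noise data, \cite{EK} describes distance kernels to first order, and \cite{LKL,KSW} give procedures that recover distances or nearest neighbors under structural assumptions. Our concern is instead the law of the fluctuations.

General central limit theorems control special events. Bentkus's bound \cite{Be} covers convex sets, and is used in \cite{Sao} for rankings of a fixed number of candidates under random projection. For $M$ distances it gives at best the order $M^{7/4}/\sqrt d$. Bounds for rectangles \cite{CCK} allow far more comparisons, but concern one prescribed conjunction of them. Neither controls the output of an arbitrary distance-based algorithm, as total variation does.

When the ground truth is zero, total variation bounds are known from the comparison of Wishart and Wigner matrices. For $n$ points the threshold is $d\asymp n^3$ for Gaussian noise \cite{BDER,JL}, and up to logarithms for the off-diagonal part under log-concave noise \cite{BG}. Subsets of the entries are treated in \cite{BBH} for Gaussian noise, and Wasserstein bounds for general noise appear in \cite{FK}. The subject here is a nonzero ground truth. It exposes linear functionals of the noise that can be far from Gaussian, and it changes the threshold (Remark \ref{rates}).

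\paragraph{Contributions}
\begin{itemize}
\item For three points, we replace $d^{1/16}$ by $d^{1/2}$, drop symmetry and continuity, and give a rate. The new scale is optimal for every non-Gaussian noise (Theorem \ref{three}).
\item Our main result is a Gaussian approximation in total variation for any collection of distances (Theorem \ref{main}), with a lower bound that matches it in the standard settings (Theorem \ref{lower}).
\item We give a second approximation that holds uniformly over all ground truths (Theorem \ref{decouple}).
\item We deduce a condition under which every distance-based method fails (Corollary \ref{blind}).
\end{itemize}

\section{Quantifying the Joint Effect of Noise on Distances}

Section \ref{sec3} settles the case of three points, for which classical tools suffice. Section \ref{secn} contains the main results. Both use the following setting.
\begin{itemize}
\item The ground truth consists of deterministic points $\vx_1,\dots,\vx_n\in\R^d$.
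\item We observe $\vx_i+\vxi_i$. The coordinates $\xi_{ik}$ are independent copies of a nonconstant variable $\xi$ with a finite fourth moment. After translating and rescaling, $\E\xi=0$ and $\E\xi^2=1$. Put $\mu_3=\E\xi^3$ and $\mu_4=\E\xi^4$.
\item A graph $\G$ on $\{1,\dots,n\}$, without isolated vertices, lists the distances of interest. Put
\[
D=(D_{ij})_{ij\in\G},\qquad D_{ij}=\|\vx_i+\vxi_i-\vx_j-\vxi_j\|^2,\qquad
\Delta=\max_{ij\in\G}\|\vx_i-\vx_j\|_\infty .
\]
\end{itemize}
Positive constants $c,C$ depend only on the law of $\xi$ and may change between occurrences. We write $a\wedge b=\min(a,b)$, $\one$ for the all-ones vector, and $\Phi$ for the standard normal distribution function. Expanding the square gives
\begin{equation}\label{expand}
D_{ij}=\|\vx_i-\vx_j\|^2+2\ip{\vx_i-\vx_j}{\vxi_i-\vxi_j}+\|\vxi_i\|^2+\|\vxi_j\|^2-2\ip{\vxi_i}{\vxi_j}.
\end{equation}
Thus $\E D_{ij}=\|\vx_i-\vx_j\|^2+2d$, disjoint pairs are independent, and for distinct $i,j,l$,
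\begin{equation}\label{cov}
\begin{aligned}
\Var D_{ij}&=2d(\mu_4+1)+8\|\vx_i-\vx_j\|^2,\\
\Cov(D_{ij},D_{il})&=d(\mu_4-1)+4\ip{\vx_i-\vx_j}{\vx_i-\vx_l}+2\mu_3\ip{\one}{2\vx_i-\vx_j-\vx_l}.
\end{aligned}
\end{equation}

\subsection{When the Normal Formula Holds: the Case of Three Points}\label{sec3}

Let $\vx_1$ be the query point, let $\vx_2,\vx_3$ be the candidates, and let $\G=\{12,13\}$. Define
\[
\zeta=\frac{\|\vx_1-\vx_3\|^2-\|\vx_1-\vx_2\|^2}{\sqrt{\Var(D_{12}-D_{13})}} .
\]
By (\ref{cov}), this is the ratio of \cite{VKDS} when $\mu_3=0$. The next result says that $\Phi(\zeta)$ is accurate unless a single coordinate carries a fixed share of the variance.

\begin{theorem}\label{three}
\begin{enumerate}
\item Let $\varepsilon=(1+\Delta)/(d+\|\vx_1-\vx_2\|^2+\|\vx_1-\vx_3\|^2)^{1/2}$. Then
\[
|P(D_{12}\le D_{13})-\Phi(\zeta)|\le C\,\E[\xi^4(1\wedge\varepsilon\xi^2)].
\]
The right side tends to zero if $\Delta=o(\sqrt d)$, and is at most $C\varepsilon$ if $\E\xi^6<\infty$.
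\item Let $\xi$ be non-Gaussian and let $b>0$. There are three real sequences whose first $d$ terms satisfy $\Delta\le b\sqrt d$ for all large $d$, and for which
$\limsup_{d\to\infty}|P(D_{12}\le D_{13})-\Phi(\zeta)|>0$.
\end{enumerate}
\end{theorem}

Part 1 contains \cite[Theorem 2.1 and Remark 2.2]{VKDS}. It follows from a truncated Berry--Esseen inequality, and part 2 from Cram\'er's decomposition theorem. All theorems are proved in Appendix \ref{proofs}.

\subsection{Joint Normality for Data Sets of Any Size}\label{secn}

We compare laws in the Hellinger distance, $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and apply the same notation to random vectors. Since $H^2/2\le d_{\rm TV}\le H$, a bound on $H$ controls all events at once. Discrete noise is singular to every Gaussian law, so some smoothness is needed. From here on we assume Doeblin's condition:
\begin{equation}\label{doeblin}
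\text{the law of $\xi$ dominates a positive multiple of Lebesgue measure on some interval.}
\end{equation}
This holds for any density that is positive and continuous at one point, so it includes the uniform and normal noise used in \cite{VKDS}. It also allows atoms. Put
\[
N=\sum_{i}\deg(i)^2,\qquad N_0=\sum_{ij\in\G}\deg(i)\wedge\deg(j)\le N .
\]
The number $N$ counts the ordered triples made of a query point and two of its candidates, which may coincide. Let $\Gamma$ be the Gaussian vector with the mean and covariance of $D$.

\begin{theorem}\label{main}
Assume (\ref{doeblin}), and let $\kappa=(1+\Delta^2)/d$. For every graph and every ground truth,
\[
H^2(D,\Gamma)\le C\big(N\kappa+n\,\tau(\kappa)\big),\qquad\text{where }\tau(\kappa)=\E[\xi^4(1\wedge\kappa\xi^4)].
\]
In particular, if $\E\xi^8<\infty$, then
\[
d_{\rm TV}(D,\Gamma)\le H(D,\Gamma)\le C(1+\Delta)\sqrt{N/d}.
\]
\end{theorem}

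For fixed $n$, four moments and $\Delta=o(\sqrt d)$ suffice for the error to vanish. Whenever it vanishes, any function of $D$, such as a nearest neighbor graph, can be analyzed with $\Gamma$ in place of $D$.

The main step is a result that needs no assumption on the ground truth. Let $\widetilde D$ be obtained from (\ref{expand}) by replacing each $\ip{\vxi_i}{\vxi_j}$ with $\sqrt d\,g_{ij}$, where the $g_{ij}$ are standard normal, independent of each other and of the noise.

\begin{theorem}\label{decouple}
Assume (\ref{doeblin}). For every graph and every ground truth, $H(D,\widetilde D)\le C\sqrt{N_0/d}$.
\end{theorem}

Bubeck and Ganguly \cite{BG} use a chain rule to add one point at a time. We add one pair at a time, and condition on all the other inner products. We then need to show that $\ip{\vxi_i}{\vxi_j}/\sqrt d$ stays nearly normal given $\vxi_j$, $\|\vxi_i\|$, and $r$ \emph{arbitrary} linear functionals of $\vxi_i$. Lemma \ref{key} proves this with squared error $O(r/d)$. The remaining terms of $\widetilde D$ can then be made Gaussian one point at a time.

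The next result shows that the product $N\Delta^2$ in Theorem \ref{main} is the true cost.

\begin{theorem}\label{lower}
Assume (\ref{doeblin}), $\E\xi^{12}<\infty$ and $\mu_3\ne0$. There is an integer $C_0$, depending only on the noise, with the following property. Let $k,b\ge C_0$ and $d\ge C_0^4$, with $k$ an integer, and suppose that $\G$ has at least $m\ge1$ vertices of degree at least $k$. Then some ground truth with $\Delta\le b$ satisfies
\[
H(D,\Gamma)\ge c\,\big(1\wedge b\sqrt{mk^2/d}\,\big).
\]
\end{theorem}

\begin{remark}\label{rates}
Take the noise, $b$ and $d$ as in Theorem \ref{lower}.
\begin{enumerate}
\item Suppose that $m$ query points are each compared with all other points, where $1\le m\le n$ and $n>C_0$. Then $N\asymp mn^2$, and
\[
\sup_{\Delta\le b}H(D,\Gamma)\asymp 1\wedge b\sqrt{mn^2/d}.
\]
So the worst-case total variation error vanishes if and only if $mn^2b^2=o(d)$. The case $m=n$ is the full distance matrix.
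\item The two bounds also match for regular graphs of degree at least $C_0$. For any graph of minimum degree at least $C_0$, sorting the degrees shows that they differ by a factor of at most $C\sqrt{\log n}$.
\item The obstruction comes from the ground truth. With one query point, $\widetilde D$ is accurate as soon as $n=o(d)$. If the ground truth is zero, so is $\Gamma$, by Lemma \ref{clt}.2 with $p=1$. Yet ground truths with bounded coordinates can force $n=o(\sqrt d)$.
\end{enumerate}
\end{remark}

\section{Learning from Uninformative Distances}

For fixed $n$ and a ground truth of diameter $o(d^{1/4})$, it is shown in \cite[Theorem 2.6]{VKDS} that the true closest and furthest neighbors change order with probability tending to $1/2$. This leaves open whether a method that pools all the distances could still succeed. Theorem \ref{decouple} rules that out.

\begin{corollary}\label{blind}
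Assume (\ref{doeblin}), and let $D^0$ be the vector $D$ for the zero ground truth. Then
\[
H^2(D,D^0)\le \frac Cd\Big(N_0+\sum_{ij\in\G}\|\vx_i-\vx_j\|^4\Big).
\]
\end{corollary}

\begin{proof}
Given the noise, $\widetilde D$ and $\widetilde D^0$ are Gaussian with covariance $4dI$. Their means differ by the first two terms of (\ref{expand}). Hence
$H^2(\widetilde D,\widetilde D^0)\le(16d)^{-1}\sum_{ij\in\G}(\|\vx_i-\vx_j\|^4+8\|\vx_i-\vx_j\|^2)$.
The graph has at most $N_0$ edges, so two applications of Theorem \ref{decouple} finish the proof.
\end{proof}

\begin{example}
The dimensionality reduction experiments of \cite{VKDS} add uniform noise to $n$ points on the segment from $0$ to $(k^{-1/\alpha})_{k\le d}$. For $\alpha>2$, the squared diameter has order $d^{1-2/\alpha}$. Let $2<\alpha<4$ and $n=o(d^{\min(1/3,\,2/\alpha-1/2)})$. By Corollary \ref{blind}, every method that uses only the distance matrix, including Isomap, diffusion maps and classical scaling, has asymptotically the same output law as on pure noise. This proves the failure for such $\alpha$ that was observed for these methods in \cite{VKDS}.
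\end{example}

\section{Discussion and Conclusion}

The normal formula for one comparison holds up to $\Delta=o(\sqrt d)$, and it extends to the joint law of the distances when $N(1+\Delta^2)=o(d)$. For larger $\Delta$, the model $\widetilde D$ remains accurate as long as $N_0=o(d)$.

Some limits should be kept in mind. The joint results assume (\ref{doeblin}), and all results assume independent, identically distributed noise. The dependence on $N$ is shown to be optimal only for skewed noise, and may be better for symmetric noise. Finally, Theorem \ref{lower} concerns the distances themselves. Their ranks alone might follow the Gaussian model over a wider range.

\appendix
\section{Theorems and Proofs}\label{proofs}

\subsection{Three Points}

\begin{proof}[Proof of Theorem \ref{three}]
1. Put $\delta_k=x_{1k}-x_{2k}$ and $\delta_k'=x_{1k}-x_{3k}$. After centering, $D_{12}-D_{13}$ is the sum of the independent variables
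\[
W_k=2(\delta_k-\delta'_k)\xi_{1k}+(\xi_{2k}^2-1-2\delta_k\xi_{2k})-(\xi_{3k}^2-1-2\delta'_k\xi_{3k})-2\xi_{1k}(\xi_{2k}-\xi_{3k}).
\]
The four terms are uncorrelated. The last has variance $8$, and the middle two have standard deviations at least $2|\delta_k|-\sqrt{\mu_4}$ and $2|\delta'_k|-\sqrt{\mu_4}$. Hence $\Var W_k\asymp v_k^2:=1+\delta_k^2+\delta_k'^2$. Also $|W_k|\le Cv_k\vartheta_k^2$, where $\vartheta_k=\max(1,|\xi_{1k}|,|\xi_{2k}|,|\xi_{3k}|)$.

Let $s^2=\sum_k\Var W_k$, so that $v_k/s\le C\varepsilon$. The truncated Berry--Esseen inequality \cite{CS} bounds the Kolmogorov distance between $\sum_kW_k/s$ and the standard normal law by $4.1\,s^{-2}\sum_k\E[W_k^2(1\wedge|W_k|/s)]$. This is at most
\[
C\,\E[\vartheta_1^4(1\wedge\varepsilon\vartheta_1^2)]\le C\varepsilon+C\,\E[\xi^4(1\wedge\varepsilon\xi^2)].
\]
Since $\varepsilon\le\sqrt2$, the last expectation is at least $c\varepsilon$. It tends to zero with $\varepsilon$ by dominated convergence.

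2. Fix $t\in\R$. For large $d$, take $\vx_1=0$, $\vx_3=(0,\dots,0,b\sqrt d)$ and $\vx_2=(y,\dots,y,0)$, where $y>0$ is chosen so that $\|\vx_2\|^2=b^2d-t\sqrt d$. The event $D_{12}\le D_{13}$ is then $d^{-1/2}\sum_kW_k\le t$. Apply the central limit theorem to the first $d-1$ terms. It shows that $d^{-1/2}\sum_kW_k$ converges, in law and in variance, to $Y=Z+2b(\xi-\xi')$. Here $Z$ is a nondegenerate centered normal variable, $\xi'$ is a copy of $\xi$, and the three are independent. The error therefore tends to $|P(Y\le t)-\Phi(t/\sqrt{\Var Y})|$. By Cram\'er's theorem $Y$ is not normal, so this limit is positive for some $t$.

To get fixed sequences, concatenate these examples for rapidly increasing lengths $d_j$. Choose $d_j$ so large that all earlier blocks contribute $o(\sqrt{d_j})$ in $L^2$ to $D_{12}-D_{13}$. The same limit is then attained along the ends of the blocks.
\end{proof}

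\subsection{Hellinger Distance and Smooth Coordinates}

Let $\gamma$ be the standard normal law. We use these standard facts. The metric $H$ does not increase under maps or convolutions, and is weakly lower semicontinuous. Its square is jointly convex and is subadditive over products. For two joint laws with a common marginal, $H^2$ is the average of $H^2$ between the conditional laws. Also $H^2(N(u,I),N(v,I))\le\|u-v\|^2/4$. Finally, by Cauchy--Schwarz,
\begin{equation}\label{cs}
\Big(\int\varphi\,d(\mu-\nu)\Big)^2\le2H^2(\mu,\nu)\int\varphi^2\,d(\mu+\nu).
\end{equation}
Both parts of the next lemma are known. The first is the usual bound by Fisher information, and the second is a form of Jayram's chain rule \cite{Ja}.

\begin{lemma}\label{hell}
\begin{enumerate}
\item Let $Y_\theta=Y+\theta W$, with $\E\|W\|<\infty$. Suppose that for each $\theta\in[0,1]$ there is a variable $\rho_\theta$ with $\E\rho_\theta^2\le B$ and $\E\ip W{\nabla\varphi(Y_\theta)}=\E[\rho_\theta\varphi(Y_\theta)]$ for all $\varphi\in C_b^1$. Then $H^2(Y_0,Y_1)\le B/4$.
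\item For a random vector $T$ and real variables $w_1,\dots,w_M$, put $h_e=H(\Law(w_e\mid T,w_1,\dots,w_{e-1}),\gamma)$. Then
$H^2(\Law(T,w_1,\dots,w_M),\Law(T)\otimes\gamma^{\otimes M})\le13\sum_e\E h_e^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $\phi$ be a centered Gaussian density and $p_\theta(y)=\E\phi(y-Y_\theta)$. Then $\partial_\theta p_\theta(y)=\E[\rho_\theta\phi(y-Y_\theta)]$, so Cauchy--Schwarz gives $\int(\partial_\theta\sqrt{p_\theta})^2\le B/4$. Integrate in $\theta$, and let the variance of $\phi$ tend to zero.

2. Let $Z_e^2$, with $Z_e\ge0$, be the density at $w_e$ of the absolutely continuous part of $\gamma$ with respect to the conditional law of $w_e$. The squared distance in question is $2\E(1-\prod_eZ_e)$. Given the past, $1-Z_e$ has mean $h_e^2/2$ and second moment at most $h_e^2$. So $S=\sum_e(1-Z_e-h_e^2/2)$ satisfies $\E S=0$ and $\E S^2\le\sum_e\E h_e^2$. Moreover,
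\[
1-\prod_eZ_e\le S+S^2+\sum_e\big(h_e^2/2+5(1-Z_e)^2\big).
\]
If all $Z_e\ge1/2$, this follows from $1-z\le-\log z$ and from $-\log z\le(1-z)+(1-z)^2$ for $z\ge1/2$. Otherwise the right side is at least $-1/4+5/4=1$. Now take expectations.
\end{proof}

We use (\ref{doeblin}) through splitting and integration by parts, as in \cite{BC}. Let $f$ be an affine image of the density proportional to $e^{-1/(1-x^2)}$ on $(-1,1)$. For a suitable such $f$ and some $\pi\in(0,1/2]$, the law of $\xi$ dominates $\pi f$. We can thus generate the noise by declaring each coordinate \emph{smooth} independently with probability $\pi$. Smooth coordinates are drawn from $f$, and the others from the residual law.

Let $V\in\R^m$ have independent coordinates with density $f$, and let $\Pi$ be an orthogonal projection of rank $k$. By \cite[Theorem 1.1]{RV}, the density of $\Pi V$ is at most $C^k$. Hence
\begin{equation}\label{small}
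P(\|\Pi V\|\le t\sqrt k)\le(Ct)^k\quad(t>0),\qquad\text{and}\qquad \E\|\Pi V\|^{-8}\le Ck^{-4}\quad(k\ge9).
\end{equation}

\begin{lemma}\label{ibp}
Let $m\ge18$, let $Q$ be a linear map on $\R^m$ of rank at most $m/4$, and put $\Psi=(QV,\|V\|^2)$. For $u\in\R^m$ and $s\in\R$, there is a function $\rho$ of $V$ such that
\[
\E\ip{(Qu,s)}{\nabla\varphi(\Psi)}=\E[\rho\,\varphi(\Psi)]\quad(\varphi\in C_b^1),\qquad \E\rho^2\le C(\|u\|^2+s^2/m).
\]
Consequently $H^2(\Psi,\Psi+(Qu,s))\le C(\|u\|^2+s^2/m)$.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto $\ker Q\cap u^\perp\cap\one^\perp$. Its rank $k$ is at least $m/2$. Put $\lambda=s/2-\ip uV$. The derivative of $\Psi$ along the vector field $u+\lambda\Pi V/\|\Pi V\|^2$ equals $(Qu,s)$. This field lies in $W^{1,1}_{\rm loc}$ and has divergence $\lambda(k-2)/\|\Pi V\|^2$. With $\varrho_l=-(f'/f)(V_l)$, integration by parts gives the identity for
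\[
\rho=\ip u\varrho+\lambda\,\frac{\ip{\Pi V}\varrho-k+2}{\|\Pi V\|^2}.
\]
The $\varrho_l$ are independent and centered, with all moments finite, and $\E V_l\varrho_l=1$. Also $\Pi V=\Pi(V-\E V)$, so $\E\ip{\Pi V}\varrho=k$.

Whittle's inequality \cite{Wh} states that $\|Y^\top AY-\E Y^\top AY\|_{L^4}\le C\|Y_1\|_{L^8}^2\|A\|_\HS$ when $Y$ has i.i.d.\ centered coordinates. Apply it to $A=\Pi$ and $Y=V-\E V\pm\varrho$, and subtract. This gives $\|\ip{\Pi V}\varrho-k\|_{L^4}\le C\sqrt k$. By (\ref{small}), the fraction in $\rho$ has $L^2$ norm at most $C/\sqrt m$. Since $|\lambda|\le|s|+C\sqrt m\|u\|$, the bound on $\E\rho^2$ follows. The last claim follows from Lemma \ref{hell}.1.
\end{proof}

\subsection{Normal Approximation for a Single Noise Vector}

The next lemma is a variant of the Wasserstein bounds of Bonis \cite{Bo}, and its proof follows his method.

\begin{lemma}\label{wass}
Let $S=Z_0+\sum_kX_k$ be a finite sum of independent centered random vectors, with $Z_0$ Gaussian and $\Cov S=I$. Let $\widetilde X_k=X'_k-X_k$, where $X_k'$ is an independent copy, and put $M(t)=\sum_k\E[\widetilde X_k\widetilde X_k^\top(1\wedge\|\widetilde X_k\|^2/t)]$. Then
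\[
W_2(S,N(0,I))\le C\sqrt{\tr M(1)}+C\int_0^1\|M(t)\|_\HS\,\frac{dt}{\sqrt t}.
\]
\end{lemma}

\begin{proof}
Let $Z$ be an independent standard Gaussian vector and $F=S+\sqrt tZ$. The Otto--Villani bound \cite{OV}, in the form \cite[(11) and Lemma 5]{Bo}, reads after a change of time
\begin{equation}\label{ov}
W_2(S,N(0,I))\le\frac12\int_0^\infty(1+t)^{-3/2}\,\big\|\E[S-Z/\sqrt t\mid F]\big\|_{L^2}\,dt .
\end{equation}
Put $u_k=\widetilde X_k/\sqrt t$, $\chi_k=1\{\|u_k\|\le1\}$ and $\Lambda_k=\exp(\ip{u_k}Z-\|u_k\|^2/2)$. Exchanging $X_k$ with $X'_k$ and translating $Z$ shows that $\E[\widetilde X_k\chi_k(1+\Lambda_k)\mid F]=0$. Also $\E[X_k\mid F]=-\E[\widetilde X_k\mid F]$, and Gaussian integration by parts gives $\E[Z_0\mid F]=\Cov(Z_0)\E[Z\mid F]/\sqrt t$. Therefore $\E[S-Z/\sqrt t\mid F]=\E[\sum_kY_k\mid F]$, where
\[
Y_k=-\widetilde X_k(1-\chi_k)+\tfrac12\widetilde X_k\chi_k(\Lambda_k-1)-\tfrac12\E[\widetilde X_k\widetilde X_k^\top]Z/\sqrt t .
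\]
Given $Z$, the $Y_k$ are independent. Since $\E[(\Lambda_k-1)^2\mid u_k]=e^{\|u_k\|^2}-1$, we have $\E\|\sum_k(Y_k-\E[Y_k\mid Z])\|^2\le\tr M(t)$. Since $\widetilde X_k$ is symmetric,
\[
2\sum_k\E[Y_k\mid Z]=\sum_k\E[\widetilde X_k\chi_k(\Lambda_k-1-\ip{u_k}Z)\mid Z]-\sum_k\E[\widetilde X_k\widetilde X_k^\top(1-\chi_k)]Z/\sqrt t .
\]
The second sum has squared $L^2$ norm at most $\|M(t)\|_\HS^2/t$. For the first sum, let stars denote independent copies and put $y=\ip{u_k}{u_l^*}$. Its squared $L^2$ norm is $t\sum_{k,l}\E[\chi_k\chi_l^*\,y(e^y-1-y)]$. By symmetry, we may replace $y(e^y-1-y)$ with $y(\sinh y-y)$. For $|y|\le1$, this is at most $y^4\le y^2\|u_k\|^2\|u_l^*\|^2$. So this squared norm is also at most $\|M(t)\|^2_\HS/t$.

The norm in (\ref{ov}) is thus at most $\sqrt{\tr M(t)}+\|M(t)\|_\HS/\sqrt t$. To conclude, note that $\tr M(t)\le(1+1/t)\tr M(1)$ and that $\|M(t)\|_\HS$ is nonincreasing.
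\end{proof}

In the next two lemmas, $\vxi=(\xi_1,\dots,\xi_d)$ is a single noise vector. Put $\beta^2=\mu_4-1-\mu_3^2$, which is positive because $\xi$ takes more than two values. The variables $\eta_k=(\xi_k^2-1-\mu_3\xi_k)/\beta$ are centered, have unit variance, and are uncorrelated with $\xi_k$. Part 1 below is a Hellinger analogue of the entropy bound in \cite{ABBN}.

\begin{lemma}\label{clt}
\begin{enumerate}
\item For $b\in\R^d$, we have $H^2(\ip b\vxi,\gamma)\le C\big(\sum_kb_k^4+(\|b\|^2-1)^2\big)$.
\item Let $\kappa\ge1/d$, and let $c_1,\dots,c_d\in\R^p$ satisfy $\|c_k\|^2\le16p\kappa$. Let $Z_0$ be an independent centered Gaussian vector with $\Cov Z_0+\sum_kc_kc_k^\top=I_p$. Then $S=(Z_0+\sum_kc_k\xi_k,\ d^{-1/2}\sum_k\eta_k)$ satisfies
\[
H^2(S,N(0,I_{p+1}))\le C(p^2\kappa+\tau(\kappa)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with part 2. We may assume that $\delta=p^2\kappa+\tau(\kappa)$ is below a small constant. If $J$ keeps each element of a set $K\subseteq\{1,\dots,d\}$ independently with probability $\theta$, then
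\begin{equation}\label{thin}
\E\Big\|\sum_{k\in J}c_kc_k^\top-\theta\sum_{k\in K}c_kc_k^\top\Big\|_\HS^2\le\sum_k\|c_k\|^4\le16\delta,\qquad\Var(|J|/d)\le\delta .
\end{equation}
Use this with $\theta=1/2$ to fix a partition $K_1,K_2$ of the coordinates, and write $Z_0$ as a sum of two i.i.d.\ Gaussian vectors. We obtain $S=S_1+S_2$ with independent terms, whose covariances $\Sigma_1,\Sigma_2$ are block diagonal and lie between $I/4$ and $I$. Let $G_j\sim N(0,\Sigma_j)$ be independent.

\emph{Each half is close to Gaussian in $W_2$.} Apply Lemma \ref{wass} to $\Sigma_j^{-1/2}S_j$. Put $\vartheta=\max(1,|\xi|,|\xi'|)$ and $y=\kappa(p\vartheta^2+\vartheta^4)$, where $\xi'$ is an independent copy of $\xi$. The symmetrized summands satisfy $\|\widetilde X_k\|^2\le Cy$, with $y$ evaluated at the $k$th coordinate. Bounding a positive semidefinite matrix by twice its block diagonal part gives
\[
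M(t)\preceq C\operatorname{diag}\big(\E[\vartheta^2(1\wedge y/t)]\,I_p,\ \E[\vartheta^4(1\wedge y/t)]\big).
\]
Since $\int_0^1(1\wedge y/t)t^{-1/2}dt\le4\sqrt{1\wedge y}$, the integral in Lemma \ref{wass} is at most $C\,\E[\vartheta^2(\sqrt p+\vartheta^2)\sqrt{1\wedge y}]$. By Cauchy--Schwarz and $\E\vartheta^4\le C$,
\[
W_2^2(S_j,G_j)\le C\,\E[(p\vartheta^2+\vartheta^4)(1\wedge y)]\le Cp^2\kappa+C\,\E[\vartheta^4(1\wedge\kappa\vartheta^4)]\le C\delta .
\]
The middle step separates the cases $\vartheta^2\le p$ and $\vartheta^2>p$.

\emph{The second half is insensitive to shifts.} Condition on the set $J$ of smooth coordinates in $K_2$, and on the noise in $K_2\setminus J$. By (\ref{thin}) with $\theta=\pi$, outside an event of probability $C\delta$ we have $|J|\ge cd$ and $\frac12\Cov Z_0+\sum_{k\in J}c_kc_k^\top\succeq cI$. Any $v\in\R^p$ can then be written as
\[
v=(\tfrac12\Cov Z_0)^{1/2}u'+\sum_{k\in J}u_kc_k,\qquad\|u'\|^2+\|u\|^2\le C\|v\|^2 .
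\]
Shifting the Gaussian summand by the first term costs at most $\|u'\|^2/4$ in $H^2$. Given $v_0\in\R$, apply Lemma \ref{ibp} to the matrix with columns $(c_k,1)$, $k\in J$, and to $s=\beta\sqrt d\,v_0+\mu_3\sum_ku_k$. Its hypotheses hold because $p^2\le\delta d$. This choice of $s$ shifts the last coordinate of $S_2$ by $v_0$. By convexity,
\[
H^2(S_2,S_2+(v,v_0))\le C(\|v\|^2+v_0^2+\delta).
\]

Now couple each $S_j$ optimally with $G_j$, independently for $j=1,2$. By convexity, the last bound gives $H^2(S_1+S_2,G_1+S_2)\le C\delta$. The bound for shifted Gaussians gives $H^2(G_1+S_2,G_1+G_2)\le C\delta$. This proves part 2.

For part 1, first let $\|b\|=1$. Repeat the argument with $p=1$, $c_k=b_k$, $Z_0=0$ and $\delta=\sum_kb_k^4\ge1/d$, omitting the last coordinate. Only the Wasserstein step changes: Lemma \ref{wass} now gives $W_2(S_j,G_j)\le C\sqrt\delta+C\sum_k|b_k|^3\le C\sqrt\delta$. For general $b$ we may assume $|\|b\|^2-1|\le1/2$. Rescale, and use $H^2(N(0,\|b\|^2),\gamma)\le C(\|b\|^2-1)^2$.
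\end{proof}

\subsection{An Inner Product under Arbitrary Linear Conditioning}

\begin{lemma}\label{key}
Let $\vxi,\vxi'$ be independent noise vectors, and let $Q$ be any $r\times d$ matrix with $r\ge1$. Put $a=\vxi'/\sqrt d$ and $T=(Q\vxi,\|\vxi\|^2)$. Then
\[
\E H^2\big(\Law(\ip a\vxi\mid a,T),\gamma\big)\le Cr/d .
\]
\end{lemma}

\begin{proof}
We may assume $r\le c_0d$ for a small constant $c_0$. In particular $d$ is large. For a set $I$ of coordinates, a subscript $I$ denotes restriction to those coordinates or columns, and
\[
S_I=(\ip{a_I}{\vxi_I},\,Q_I\vxi_I,\,\|\vxi_I\|^2).
\]
Write $Q_k$ for the $k$th column of $Q$, and $e_k$ for the $k$th standard basis vector.

\emph{Step 1: reduction to changes of one coordinate.}
Let $\nu_a$ be the law of $(\ip a\vxi,T)$ for fixed $a$, and let $\bar\nu=\E\nu_a$. We must bound $\E H^2(\nu_a,\gamma\otimes\Law(T))$. Condition on $\vxi$, and apply Lemma \ref{clt}.1 to $\vxi'$ with $b=\vxi/\sqrt d$. This gives $H^2(\bar\nu,\gamma\otimes\Law(T))\le C/d$. Next, for an independent copy $a^*$ of $a$,
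\begin{equation}\label{es}
\E H^2(\nu_a,\bar\nu)\le\E H^2(\nu_a,\nu_{a^*})\le2\sum_k\E H^2(\nu_a,\nu_{a-a_ke_k}).
\end{equation}
The first inequality is convexity. For the second, let $p_a$ be the density of $\nu_a$ convolved with a centered Gaussian law. Apply the Efron--Stein inequality $\Var\psi(a)\le\sum_k\E(\psi(a)-\psi(a-a_ke_k))^2$ to $\psi(a)=\sqrt{p_a(y)}$. Integrate in $y$, use contraction under convolution on the right, and let the Gaussian variance tend to zero.

Split the coordinates into sets $K,K'$ of sizes at least $\lfloor d/2\rfloor$. By symmetry, it suffices to bound the terms of (\ref{es}) with $k\in K$.

\emph{Step 2: good sets.}
Let $J$ be the set of smooth coordinates of $\vxi$. Put $I_0=J\cap K'$, and $I_{kl}=(J\cap K)\setminus\{k,l\}$ for distinct $k,l\in K$. Call a set $I$ \emph{good} if $|I|\ge c_1d$ and some $u\in\R^I$ satisfies
\begin{equation}\label{good}
Q_Iu=0,\qquad\ip{a_I}u=1,\qquad\|u\|\le1/c_1 .
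\end{equation}
For a small constant $c_1$, each of the sets $I_0,I_{kl}$ is good with probability at least $1-Ce^{-cd}$. Indeed, let $I'$ consist of its elements that are also smooth for $\vxi'$. Outside an exponentially unlikely event, $|I'|\ge\pi^2d/4$. If $c_0\le\pi^2/8$, the projection $\Pi$ onto $\ker Q_{I'}$ then has rank at least $\pi^2d/8$. By (\ref{small}), $\|\Pi a_{I'}\|\ge c_1$ outside another such event, and we take $u=\Pi a_{I'}/\|\Pi a_{I'}\|^2$. Decrease $c_0$ so that Lemma \ref{ibp} applies to $S_I$ for every good $I\subseteq J$.

\emph{Step 3: the cost of changing $a_k$.}
In this step and the next, $a$ is fixed. For $k\in K$, put $O_\theta=S_K-\theta a_k\xi_ke_1$. The law of $S_{K'}+O_\theta$ is $\nu_a$ at $\theta=0$ and $\nu_{a-a_ke_k}$ at $\theta=1$. Condition on $I_0$ and on the noise in $K'\setminus I_0$. If $I_0$ is good, then (\ref{good}) and Lemma \ref{ibp} give a function $\rho$ of $\vxi_{I_0}$, with $\E\rho^2\le C$, such that
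\[
\E[\xi_k\,\partial_1\varphi(S_{K'}+O_\theta)]=\E\big[\rho\;\E[\xi_k\mid O_\theta]\,\varphi(S_{K'}+O_\theta)\big].
\]
Here we used that $(\xi_k,O_\theta)$ is independent of $\vxi_{K'}$. By the same independence, Lemma \ref{hell}.1 and convexity,
\begin{equation}\label{cost}
H^2(\nu_a,\nu_{a-a_ke_k})\le Ca_k^2\sup_{\theta\in[0,1]}\big\|\E[\xi_k\mid O_\theta]\big\|_{L^2}^2+2P(I_0\text{ is not good}\mid a).
\end{equation}

\emph{Step 4: how much $O_\theta$ reveals about $\xi_k$.}
Fix $l\in K\setminus\{k\}$ and put $F=\xi_k-\xi_l$. Let $\sigma_{s,t}$ be the law of $O_\theta$ given $(\xi_k,\xi_l)=(s,t)$. By exchangeability,
$\E[F\varphi(O_\theta)]=\frac12\E[F\int\varphi\,d(\sigma_{\xi_k,\xi_l}-\sigma_{\xi_l,\xi_k})]$.
Apply (\ref{cs}) and Cauchy--Schwarz, and take the supremum over $\E\varphi(O_\theta)^2\le1$. This gives
\begin{equation}\label{swap}
\big\|\E[F\mid O_\theta]\big\|_{L^2}^2\le\E\big[F^2H^2(\sigma_{\xi_k,\xi_l},\sigma_{\xi_l,\xi_k})\big].
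\end{equation}
The exchange preserves the squared norm. So the two laws differ by the translation $Fv$, where $v=((1-\theta)a_k-a_l,\ Q_k-Q_l,\ 0)$. With $\min\emptyset=\infty$, define
\[
\ell_k(I)=1\wedge\min\{\|u\|^2:u\in\R^I,\ Q_Iu=Q_k\}.
\]
For $I=I_{kl}$, put
\[
B_{kl}=a_k^2+a_l^2+(1+\|a_I\|^2)(\ell_k(I)+\ell_l(I))+1\{I\text{ is not good}\}.
\]
Condition on $I$ and on the noise in $K\setminus(I\cup\{k,l\})$. Suppose that $I$ is good and $\ell_k(I),\ell_l(I)<1$. Take the difference of the two minimizers, and add a suitable multiple of the vector in (\ref{good}). This yields $u$ with $v=(\ip{a_I}u,Q_Iu,0)$ and $\|u\|^2\le CB_{kl}$. By Lemma \ref{ibp}, the translation by $Fv$ costs at most $CF^2B_{kl}$ in $H^2$. In all other cases it costs at most $2\le2B_{kl}$. Since $I$ is independent of $F$ and $\E F^4\le C$, convexity bounds (\ref{swap}) by $C\,\E[B_{kl}\mid a]$.

Now write $\xi_k=|K|^{-1}\sum_{l\in K}\xi_l+|K|^{-1}\sum_{l\in K}(\xi_k-\xi_l)$. The first average has variance $1/|K|$. Therefore
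\begin{equation}\label{post}
\sup_\theta\big\|\E[\xi_k\mid O_\theta]\big\|_{L^2}^2\le\frac Cd+\frac Cd\sum_{l\in K\setminus\{k\}}\E[B_{kl}\mid a].
\end{equation}

\emph{Step 5: summation.}
Put $\lambda_k=\E\,\ell_k((J\cap K)\setminus\{k\})$. We bound $\sum_k\lambda_k$ by the leverage score argument of \cite{Co}. For $k\in I$, the $k$th diagonal entry of the projection onto the row space of $Q_I$ is $\min\{\|u\|^2:Q_Iu=Q_k\}$. Optimizing over $u_k$ shows that it equals $x/(1+x)$, where $x\in[0,\infty]$ is the same minimum over $\R^{I\setminus\{k\}}$. So the entry is at least $\ell_k(I\setminus\{k\})/2$. The diagonal entries sum to at most $r$. Taking $I=J\cap K$ and averaging gives
\[
\pi\sum_{k\in K}\lambda_k\le2r .
\]
Since $P(l\notin J)\ge1/2$, we also have $\E\,\ell_k(I_{kl})\le2\lambda_k$.

Finally we average over $a$. Its coordinates are independent of each other and of $J$, and $k\notin I_{kl}$. Hence
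\[
\E[a_k^2B_{kl}]\le Cd^{-2}+Cd^{-1}(\lambda_k+\lambda_l).
\]
By (\ref{cost}) and (\ref{post}),
\[
\sum_{k\in K}\E H^2(\nu_a,\nu_{a-a_ke_k})\le\frac Cd+\frac Cd\sum_{k\in K}\lambda_k+Cde^{-cd}\le\frac{Cr}d .\qedhere
\]
\end{proof}

\subsection{The Upper Bounds}

Write $j\sim i$ when $ij\in\G$, and put $w_{ij}=\ip{\vxi_i}{\vxi_j}/\sqrt d$ and $q_i=(\|\vxi_i\|^2-d)/\sqrt d$.

\begin{proof}[Proof of Theorem \ref{decouple}]
Let $T$ collect all $\|\vxi_i\|^2$ and all $\ip{\vx_i-\vx_j}{\vxi_i}$ with $j\sim i$. By (\ref{expand}), one map sends $(T,(w_{ij}))$ to $D$ and $(T,(g_{ij}))$ to $\widetilde D$. Order the edges arbitrarily and apply Lemma \ref{hell}.2.

Consider an edge $ij$ with $\deg(i)\le\deg(j)$. Let $Q$ have the rows $\vx_i-\vx_l$ for $l\sim i$, and $\vxi_l$ for $l\sim i$, $l\ne j$. It has at most $2\deg(i)$ rows. Let $\mathcal F$ be generated by $Q\vxi_i$, $\|\vxi_i\|^2$ and all $\vxi_l$ with $l\ne i$. Then $T$ and the variables $w_e$ of all other edges are $\mathcal F$-measurable. Use convexity, and then Lemma \ref{key} conditionally on $(\vxi_l)_{l\ne i,j}$. This gives
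\[
\E h_{ij}^2\le\E H^2(\Law(w_{ij}\mid\mathcal F),\gamma)\le C\deg(i)/d .
\]
The sum over the edges is $CN_0/d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The $w_{ij}$ are orthonormal, and $\E[w_{ij}\mid\vxi_l]=0$ for every $l$. So $\widetilde D$ has the mean and covariance of $D$. By Theorem \ref{decouple}, it remains to compare $\widetilde D$ with $\Gamma$.

Write $g_{ij}=-g'_{ij}-g'_{ji}$, with independent $N(0,1/2)$ variables $g'_{ij}$ indexed by ordered pairs. Then
\[
\frac{\widetilde D_{ij}-\E\widetilde D_{ij}}{\sqrt d}=R_{ij}+R_{ji},\qquad R_{ij}=q_i+2\Big(\frac{\ip{\vx_i-\vx_j}{\vxi_i}}{\sqrt d}+g'_{ij}\Big),
\]
and the vectors $R_i=(R_{ij})_{j\sim i}$ are independent. Fix $i$, let $p=1+\deg(i)$, and define in $\R^p$
\[
b_k=d^{-1/2}\big(1,(x_{ik}-x_{jk})_{j\sim i}\big),\qquad Z=\big(0,(g'_{ij})_{j\sim i}\big),\qquad\Sigma=\Cov Z+\sum_kb_kb_k^\top .
\]
The vector $R_i$ is a linear image of $(Z+\sum_kb_k\xi_{ik},\ d^{-1/2}\sum_k\eta_{ik})$, where $\eta_{ik}$ is formed from $\xi_{ik}$ as above.

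For $y=(y_0,y')$ we have $y^\top\Sigma y=\|y'\|^2/2+\sum_k\ip y{b_k}^2$, so $\Sigma$ is positive definite. Let $\bar b$ be the average of the $b_k$. Then $\ip y{\bar b}^2\le y^\top\Sigma y/d$. The first coordinate of $b_k-\bar b$ vanishes, so
\[
\ip y{b_k-\bar b}^2\le4p\Delta^2\|y'\|^2/d\le8p\Delta^2\,y^\top\Sigma y/d .
\]
It follows that $c_k=\Sigma^{-1/2}b_k$ satisfies $\|c_k\|^2\le16p\kappa$. By Lemma \ref{clt}.2, the squared Hellinger distance from $R_i$ to the centered Gaussian vector with the same covariance is at most $C(p^2\kappa+\tau(\kappa))$. Sum over $i$, using $\sum_i(1+\deg(i))^2\le4N$. The last statement follows from $\tau(\kappa)\le\kappa\,\E\xi^8$ and $n\le N$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem \ref{lower}]
We choose the ground truth so that the distances from a query point reveal many short sums of its noise coordinates. The skewness of these sums can then be detected.

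We may assume $mk^2b^2\le d$. Otherwise decrease $m$, then $k$, then $b$, until the product lies in $[d/4,d]$. Let $\lambda\ge1$ be a large constant to be fixed below, and take $C_0\ge2\lambda^2$. Until $\lambda$ is fixed, the constants $c,C$ do not depend on it. Put
\[
h=\lfloor k/\lambda^2\rfloor,\qquad L=\lceil\lambda^2d/(kb^2)\rceil .
\]
Then $h\ge k/(2\lambda^2)$, $L\le2\lambda^2d/(kb^2)$ and $hL\le2d/b^2\le d$. Choose disjoint sets of coordinates $B_1,\dots,B_h$, each of size $L$.

\emph{The ground truth.} In a maximum cut of $\G$, each vertex has at least half of its neighbors on the opposite side. One side contains $\lceil m/2\rceil$ vertices of degree at least $k$. For each of them, select $k'=\lceil k/2\rceil$ neighbors on the opposite side. Put $\vx_i=0$ on the first side. On the opposite side, let $\vx_j$ equal $b\,\epsilon_{js}/2$ on $B_s$ and zero outside these sets, where the $\epsilon_{js}$ are independent uniform signs.

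For each chosen vertex $i$, consider the $k'\times(h+1)$ matrix with rows $(1,\epsilon_{j1},\dots,\epsilon_{jh})$, where $j$ runs over its selected neighbors. Multiplying the rows by further independent signs preserves the singular values and gives a matrix of i.i.d.\ signs. By \cite[Theorem 5.39]{Ve}, with probability at least $1/2$ its least singular value is at least $\sqrt{k'}-C\sqrt{h+1}$. This is at least $\sqrt{k'}/2$ when $\lambda$ is large. Fix signs for which this holds for all $i$ in a set $A$ with $m/4\le|A|\le m$.

Keep only the selected edges at the vertices of $A$. This cannot increase $H(D,\Gamma)$, and the remaining graph has $N_0\le mk^2$.

\emph{Estimating the short sums.} For a remaining edge $ij$ with $i\in A$,
\[
\frac{\widetilde D_{ij}-\E\widetilde D_{ij}}{\sqrt d}=q_i-b\sqrt{L/d}\,\sum_s\epsilon_{js}U_{is}+r_j-2g_{ij},
\]
where $U_{is}=L^{-1/2}\sum_{l\in B_s}\xi_{il}$ and $r_j=d^{-1/2}\sum_l(\xi_{jl}^2-1+2x_{jl}\xi_{jl})$. We have $\|\vx_j\|^2\le d/2$ and $\|\vx_j\|_\infty\le b\le\sqrt d$. Hence
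\[
\beta^2\le\Var r_j\le C,\qquad|\E r_j^3|\le Cb/\sqrt d\le C/\sqrt L,\qquad\E r_j^6\le C,
\]
the last bound by Rosenthal's inequality. Let $\omega$ list all the $U_{is}$, $r_j/\sqrt{\Var r_j}$ and $g_{ij}$. Its coordinates are independent and centered, with unit variance. Their sixth moments are at most $C$, their third moments are at most $C/\sqrt L$ in absolute value, and $\E U_{is}^3=\mu_3/\sqrt L$.

For each $i\in A$, apply the pseudoinverse of its sign matrix to the data at $i$. This separates $q_i$ from the $U_{is}$. It produces linear functionals $M_{is}$ of $\widetilde D-\E\widetilde D$ that are linear in $\omega$ and satisfy
\[
\E(M_{is}-U_{is})^2\le Cd/(b^2Lk)\le C/\lambda^2 .
\]
Write the span of all the $M_{is}$ as $\{\ip v\omega:v\in\mathcal V\}$. For $\alpha=(i,s)$, let $e_\alpha$ be the basis vector with $\ip{e_\alpha}\omega=U_{is}$, and let $v_\alpha$ be its orthogonal projection onto $\mathcal V$. Then $\|v_\alpha-e_\alpha\|\le C/\lambda$, and the matrix with rows $v_\alpha$ has operator norm at most $1$.

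\emph{The test.} Put $Y_\alpha=\ip{v_\alpha}\omega$ and $F=\sum_\alpha Y_\alpha^3$, which is a function of $\widetilde D$. We have
\[
\E Y_\alpha^3=\sum_lv_{\alpha l}^3\,\E\omega_l^3=(\mu_3+O(1/\lambda))/\sqrt L .
\]
Now fix $\lambda$ large enough that $|\E F|\ge c|A|h/\sqrt L$.

For a cubic polynomial $\psi$, the nonconstant coefficients are fixed linear combinations of $\E\psi^{(t)}(\omega_l)$, $t=1,2,3$. So $\Var\psi(\omega_l)\le C\sum_{t=1}^3\E\psi^{(t)}(\omega_l)^2$. The Efron--Stein inequality then gives $\Var F\le C\sum_{t=1}^3\sum_l\E(\partial_l^tF)^2$. The operator norm bound implies that all rows and columns of $(v_{\alpha l})$ have length at most $1$, and that
\[
\sum_l(\partial_lF)^2\le9\sum_\alpha Y_\alpha^4,\qquad\sum_l(\partial_l^2F)^2\le36\sum_\alpha Y_\alpha^2,\qquad\sum_l(\partial_l^3F)^2\le36|A|h .
\]
Thus $\Var F\le C|A|h$.

Evaluating the same function at $\Gamma$ amounts, in law, to replacing $\omega$ with a standard Gaussian vector. Its mean is then zero, and its variance obeys the same bound. By (\ref{cs}) with $\varphi=F$,
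\[
H^2(\widetilde D,\Gamma)\ge c\,(1\wedge|A|h/L)\ge c\,mk^2b^2/d .
\]
Theorem \ref{decouple} now gives $H(D,\Gamma)\ge(cb-C)\sqrt{mk^2/d}$. Since $b\ge C_0$, taking $C_0$ large enough completes the proof.
\end{proof}

\end{document}
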